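# The Price of Approximate Separability is Quadratic

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exactly separable topic models can be fitted perfectly in polynomial time, and large random topic models are known to be approximately separable. We ask how much of the computational benefit survives the approximation. Suppose that each of $K$ topics has a word whose probability in any other topic is at most a fraction $\lambda$ of its probability in its own. We prove that, unless $\mathcal P=\mathcal{NP}$, the smallest $\ell_1$ fitting error that can be guaranteed in polynomial time on a rank-$K$ corpus is of order exactly $\min\{1,\lambda K\}^2$. The algorithm uses only linear programming, and its guarantee does not depend on condition numbers or word frequencies. Earlier guarantees are linear in the departure from separability, and we show that this is unavoidable for any method that outputs an exactly separable model. The matching hardness result holds at every scale of $\lambda$, for the average error over documents, and even when a small constant fraction of extra topics is allowed.**

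## I. Introduction

A topic model explains the word distribution of each document as a mixture of a few shared topics [2]. Fitting one is a nonnegative matrix factorization problem, which is $\mathcal{NP}$-hard [3, 14]. It becomes tractable under **separability**, the requirement that each topic own a **novel word** used by no other topic [4–7].

Ding, Ishwar, and Saligrama [1] justified this requirement by proving that a topic matrix with independent Dirichlet columns is, with high probability, $\lambda$-*approximately* separable once the vocabulary is large. Such a matrix is almost surely not exactly separable. What is the approximate condition worth to an algorithm?

The usual answer treats the impurity of the novel words as noise and applies a robust algorithm for separable matrices [5, 8–10]. The resulting error bounds are at best linear in the impurity. The recent bound on the factors returned by minimum-volume factorization near separability is also linear [11, Theorem 2]. Other guarantees rely on assumptions about the topic weights, such as nearly pure documents [12] or a Dirichlet prior [13]. Impurity differs from noise, however. The corpus still follows a topic model exactly, so a perfect fit exists, and the only obstacle is the cost of finding it.

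In this paper we determine how well one can do in polynomial time. The first-order error can always be removed, leaving an error of order $(\lambda K)^2$. Reducing the second-order error below a small constant multiple of $(\lambda K)^2$ is $\mathcal{NP}$-hard, even when $\lambda$ is exponentially small. To our knowledge, neither a quadratic guarantee nor a computational lower bound in terms of the impurity was known.

Section II sets up the fitting problem. Section III gives the algorithm, and Section IV proves the lower bounds. Section V discusses Dirichlet topics, documents of finite length, and the limits of the results.

## II. Fitting Approximately Separable Topic Models

We call a matrix *stochastic* if it is nonnegative and its columns sum to one. A corpus of $M$ documents over $W$ words is described by the stochastic $W\times M$ matrix $X$ of its word distributions. It follows a topic model with $K$ topics if $X=\beta\theta$, where the $W\times K$ topic matrix $\beta$ and the $K\times M$ weight matrix $\theta$ are stochastic.

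We assume that $X$ has rank $K$ and place no other condition on $\theta$. Algorithms receive $X$ as a rational matrix. Sampling noise is treated in Section V-C.

*Definition 1* (**$\lambda$-approximate separability** [1]): Let $\lambda\in[0,1)$. The matrix $\beta$ is $\lambda$-approximately separable if each topic $k$ has a word $w_k$ with $\beta_{w_k,k}>0$ and $\beta_{w_k,l}\le\lambda\beta_{w_k,k}$ for all $l\ne k$. The case $\lambda=0$ is *exact* separability.

Throughout, $\delta=\lambda K$. We write $\|A\|$ for the largest $\ell_1$ norm of a column of $A$, which is a submultiplicative norm, and $|A|_1$ for the sum of the absolute values of all entries.

*Definition 2* (**fitting error**): A *fit* with $K'$ topics is a pair of stochastic matrices $\hat\beta,\hat\theta$ of sizes $W\times K'$ and $K'\times M$. Its *maximum error* is $\|X-\hat\beta\hat\theta\|$, and its *average error* is $|X-\hat\beta\hat\theta|_1/M$.

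The average error is at most the maximum error, which is at most $2$. Our upper bounds concern the maximum error and our lower bounds the average error.

Table I summarizes the results. The upper bound in its last row is elementary. In each column $l$ of $\beta$, move the mass of the words $w_k$, $k\neq l$, to $w_l$. This produces an exactly separable matrix within $2\delta$ of $\beta$.

| Fit with $K$ topics | Computation | Worst-case error | Source |
|---|---|---|---|
| Arbitrary | Unlimited | $0$ | Definition |
| Arbitrary | Polynomial time | $\Theta(\delta^2)$ | Theorems 1 and 2 |
| Exactly separable | Unlimited | $\Theta(\delta)$ | Theorem 3 |

TABLE I. Best error on $\lambda$-approximately separable corpora, for $\delta=\lambda K\le1$, assuming $\mathcal P\ne\mathcal{NP}$.

## III. Attainability of Quadratic Error

*Theorem 1:* Let $X=\beta\theta$ have rank $K$, where $\beta$ is $\lambda$-approximately separable and $\delta\le1/100$. Given $X$ and $\lambda$, one can compute in polynomial time a fit with $K$ topics such that, after relabeling the topics,
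$$\|X-\hat\beta\hat\theta\|\le19\,\delta^2,\qquad\|\hat\beta-\beta\|\le6\,\delta .$$

For $\delta>1/100$, every fit has error $O(\min\{1,\delta\}^2)$, so this order is attained for all $\lambda$.

The idea is to use the novel words only to locate the topics to first order. The remaining unknown is a change of basis $I+D$ with $D$ small, and replacing $(I+D)^{-1}$ by $I-D$ makes all constraints linear. The same linearization underlies the study of local uniqueness in [15], and linear programming was proposed as a local search heuristic in [3].

*Proof:* Lemma 1 below computes a stochastic matrix $U=\beta(I+F)$ with $\mathbf 1^\top F=0$ and $\|F\|\le2.7\delta$. Put $\rho=3\delta$ and $D^*=(I+F)^{-1}-I$. Then $\mathbf 1^\top D^*=0$ and $\|D^*\|\le\|F\|/(1-\|F\|)\le\rho$.

Compute the unique $\Theta$ with $X=U\Theta$. It equals $(I+D^*)\theta$, so $\|\Theta\|\le1+\rho$. By linear programming, find a matrix $D$ and a stochastic matrix $\hat\theta$ with
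$$U(I+D)\ge0,\quad\mathbf 1^\top D=0,\quad\|D\|\le\rho,\quad\|(I-D)\Theta-\hat\theta\|\le\rho^2 .$$
The pair $(D^*,\theta)$ is feasible, because $U(I+D^*)=\beta$ and $(I-D^*)\Theta=\theta-(D^*)^2\theta$.

For any feasible pair, $\hat\beta=U(I+D)$ is stochastic, and
$$X-\hat\beta\hat\theta=UD^2\Theta+\hat\beta\,[(I-D)\Theta-\hat\theta].$$
The maximum error is therefore at most $\rho^2(2+\rho)\le19\delta^2$. Finally, $\|\hat\beta-\beta\|\le\|F+D+FD\|\le6\delta$. ∎

It remains to construct $U$. We adapt the "robust loner" test of [5]. We run it on candidate topics, in a norm derived from the column space of $X$, and this removes all dependence on conditioning.

*Lemma 1:* Under the assumptions of Theorem 1, one can compute in polynomial time a stochastic matrix $U$ that, after relabeling, equals $\beta(I+F)$ with $\mathbf 1^\top F=0$ and $\|F\|\le2.7\delta$.

*Proof:* Put $\nu=\delta/(1-\delta)$ and $\eta=2.7\delta$, so that $8\nu/3\le\eta$. Let $\mathcal S$ be the polytope of probability vectors in the column space of $X$, which is also the column space of $\beta$. Each point of $\mathcal S$ is $\beta y$ for a unique $y$, and $\mathbf 1^\top y=1$. In the analysis we identify the point with $y$. The true topics are then the unit vectors $e_k$.

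*Step 1: Coefficients are almost nonnegative.* After scaling, the rows $w_1,\dots,w_K$ of $\beta$ form a matrix $I+E$ with $E\ge0$ and $\|E\|\le\delta$. For $y\in\mathcal S$ we have $(I+E)y\ge0$, so the positive and negative parts of $y$ satisfy $y_-\le Ey_+$. Since $\|y_+\|_1=1+\|y_-\|_1$,
$$\|y_-\|_1\le\nu,\qquad\|y\|_1\le1+2\nu\le1.03. \tag{1}$$
In particular, $y$ is within $\ell_1$ distance $2\nu\le\eta$ of the probability vector $y_+/\|y_+\|_1$.

For a fixed $k$, let $s_+$ and $s_-\le\nu$ be the positive and negative masses of $y$ outside coordinate $k$. Then
$$1-y_k=s_+-s_-,\qquad\|y-e_k\|_1=2\max\{s_+,s_-\}. \tag{2}$$

*Step 2: Maximizers.* Suppose that $\ell_k>0$ and $|\ell_l|\le\ell_k/7$ for all $l\ne k$. If $y$ maximizes $\ell^\top y$ over $\mathcal S$, comparison with $e_k$ gives $\sum_{l\ne k}(\ell_k-\ell_l)y_l\le0$. Hence $s_+\le4s_-/3$, and (2) yields $\|y-e_k\|_1\le\eta$.

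For each word $w$, compute a point of $\mathcal S$ that maximizes the probability of $w$. Call these $W$ points *candidates*. By the preceding bound, the candidate $g_k$ of the word $w_k$ satisfies $\|g_k-e_k\|_1\le\eta$.

*Step 3: A computable norm.* For $z$ in the column space of $X$, let $\phi(z)$ be the minimum of $\mathbf 1^\top(u+v)$ over nonnegative vectors $u,v$ in that space with $z=u-v$. Put $d(y,y')=\phi(\beta y-\beta y')$. Then
$$\|y-y'\|_1/1.03\le d(y,y')\le\|y-y'\|_1 .$$
The upper bound follows by splitting $y-y'$ into positive and negative parts. The lower bound follows by applying (1), after scaling, to $u$ and $v$. The $d$-distance from a point to the convex hull of given points can be computed by linear programming.

*Step 4: One candidate per topic.* Call two candidates *far apart* if their $d$-distance exceeds $6\eta$. Keep a candidate if its $d$-distance to the convex hull of the candidates far from it exceeds $2\eta$. The distance to the empty set is infinite.

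By Step 1, every candidate is within $2\eta$ of the convex hull of $g_1,\dots,g_K$. A kept candidate therefore cannot be far from all the $g_k$. So it is within $\ell_1$ distance $1.03\cdot6\eta+\eta\le1/5$ of some $e_k$.

Conversely, each $g_k$ is kept. A candidate $y$ far from $g_k$ has $\|y-e_k\|_1>5\eta$, so $y_k<1-2\eta$ by (2). The $k$th coordinate of $g_k$ is at least $1-\eta/2$. As coefficients sum to one, any convex combination of such candidates has $\ell_1$ distance more than $3\eta$ from $g_k$, and hence $d$-distance more than $2\eta$.

Kept candidates near the same $e_k$ are at $d$-distance at most $2/5$. Those near different unit vectors are at $d$-distance at least $1.6/1.03>1$. A maximal set of kept candidates with pairwise distances above $1$ thus has exactly one member per topic. Its members form a matrix $U_0=\beta(I+F_0)$ with $\mathbf 1^\top F_0=0$ and $\|F_0\|\le1/5$.

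*Step 5: Sharpening.* The matrix $(I+F_0)^{-1}-I$ has norm at most $1/4$ and zero column sums, so its entries lie in $[-1/8,1/8]$. The $k$th coordinate of $\beta y$ in the basis $U_0$ is $e_k^\top(I+F_0)^{-1}y$. This is a computable linear function satisfying the hypothesis of Step 2. We take a maximizer over $\mathcal S$ as the $k$th column of $U$. ∎

## IV. Inevitability of Quadratic Error

Let $\lambda=\lambda(K)\in(0,1)$ be any rational sequence computable in time polynomial in $K$. Examples are $0.01$, $K^{-2}$, and $2^{-K}$. The constant $c>0$ below is absolute.

*Theorem 2:* Given a stochastic matrix $X$ of rank $K$ with $W,M\le2K$, it is $\mathcal{NP}$-hard to distinguish between the following cases.

1. $X$ has an exact fit with $K$ topics whose topic matrix is $\lambda$-approximately separable, with $\beta_{w_k,k}\ge1/3$ for every $k$.
2. Every fit with at most $(1+c)K$ topics has average error at least $c\min\{1,\delta\}^2$.

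The fits in case 2 need not be separable in any sense. Since the error of a fit is easy to evaluate, no polynomial-time algorithm guarantees a smaller error in case 1 unless $\mathcal P=\mathcal{NP}$.

*Theorem 3:* For infinitely many $K$, there is a matrix $X$ as in case 1 for which every exactly separable fit with at most $(1+c)K$ topics has average error at least $c\min\{1,\delta\}$.

Both results come from one ambiguity. Suppose that a document mostly about topic $k$ uses the novel word of topic $l$ a little. Either the word is impure or the document is. We let this choice encode the truth value of a literal, and we enforce the clauses through entries of first order. A fit may hedge between the two explanations, but it then produces an impurity of second order where the corpus has zeros. A Hadamard pattern prevents a few extra topics from absorbing the first-order entries.

We use the following result of Feige [16, Proposition 2.1.2]. Consider 3CNF formulas with $n$ variables and $5n/3$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses. For some absolute $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

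*Proof of Theorem 2:* Let $\varepsilon\le1/100$ be a small rational constant, fixed at the end. Constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$.

*Step 1: Construction.* Given a formula, let $h$ be the power of two with $n\le h<2n$. Set
$$K=4h+2n,\qquad\tau=\min\{\lambda/3,\varepsilon/h\},\qquad s=h\tau .$$
Then $\varepsilon\min\{1,\delta\}\le s\le\varepsilon$.

Let $i$ range over the $h$ vectors of $\mathbb F_2^{\log_2h}$, and identify the variables with distinct vectors of this space. Define four $0/1$ matrices.

- $G$ is $h\times2n$. For a literal $j$ of the variable $v$, $G_{i,j}=1$ exactly when $\langle i,v\rangle=0$.
- $V$ is the variable–literal incidence matrix.
- $C$ is the literal–clause incidence matrix.
- $L_{i,S}=\prod_{j\in S}G_{i,j}$ for each clause $S$.

Counting solutions of homogeneous linear equations shows that each column of $G$ has at least $h/2$ ones and each column of $L$ has at least $h/8$. With $\Gamma=GG^\top/2$, put
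$$
Y=\left[\begin{array}{ccccc|cc}
I&0&\tau G&0&\tau^2\Gamma&0&\tau GC\\
0&I&\tau G&\tau^2\Gamma&0&0&\tau(GC-L)\\
0&0&I&\tau G^\top&\tau G^\top&\tau G^\top&C\\
0&0&0&I&0&I&0\\
0&0&0&0&I&I&0\\ \hline
I&I&\tau G&0&0&0&\tau(GC-L)\\
0&0&V&\frac\tau2VG^\top&\frac\tau2VG^\top&0&VC
\end{array}\right].
$$

The first five blocks of rows, and of columns, are indexed by $a_i,\ a_i',\ j,\ b_i,\ b_i'$, in that order. We call these $K$ indices the *core*. The last two blocks of rows are indexed by $a_i^*$ and by the variables $v$. The last two blocks of columns are indexed by $b_i^*$ and by the clauses $S$.

The matrix $Y$ is nonnegative and has at most $2K$ rows and columns. Its column sums lie between $1$ and an absolute constant. We obtain $X$ by normalizing its columns.

*Step 2: Satisfiable formulas.* For any assignment, let $\Delta$ be the diagonal indicator matrix of the true literals, and let $\bar\Delta=I-\Delta$. Each variable has exactly one true literal, so
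$$G\Delta G^\top=G\bar\Delta G^\top=\Gamma,\qquad V\Delta G^\top=V\bar\Delta G^\top=\tfrac12VG^\top .$$
Using also $\Delta\bar\Delta=0$, block multiplication gives $Y=PQ$, where
$$
P=\begin{bmatrix}
I&0&\tau G\Delta&0&0\\
0&I&\tau G\bar\Delta&0&0\\
0&0&I&\tau\Delta G^\top&\tau\bar\Delta G^\top\\
0&0&0&I&0\\
0&0&0&0&I\\
I&I&0&0&0\\
0&0&V&0&0
\end{bmatrix},
$$
$$
Q=\begin{bmatrix}
I&0&\tau G\bar\Delta&0&0&0&\tau G\bar\Delta C\\
0&I&\tau G\Delta&0&0&0&\tau(G\Delta C-L)\\
0&0&I&\tau\bar\Delta G^\top&\tau\Delta G^\top&0&C\\
0&0&0&I&0&I&0\\
0&0&0&0&I&I&0
\end{bmatrix}.
$$
The core of $Y$ is unit upper triangular, so $X$ has rank exactly $K$ for every formula.

If the assignment is satisfying, then $G\Delta C\ge L$, and both factors are nonnegative. The column sums of $P$ lie in $[1,3]$. After normalization, the core word $k$ has probability at least $1/3$ in topic $k$ and at most $\tau\le\lambda/3$ in the others. This is case 1.

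*Step 3: Matching fitted topics to core indices.* Now take any fit, and undo the column normalization. This gives a matrix $\hat Y$ that is a sum of nonnegative matrices of rank at most one. We call these summands *terms*. Let $Z$ be the entrywise absolute value of $\hat Y-Y$. For now we assume only first-order accuracy:
$$\text{there are at most }K+\varepsilon n\text{ terms, and }|Z|_1\le\varepsilon ns. \tag{3}$$

Let $Y^0$ be the value of $Y$ at $\tau=0$. For a core index $k$, define
$$\mathcal W_k=\{w:Y^0_{w,k}=1\},\qquad\mathcal D_k=\{m:Y^0_{k,m}=1\}.$$
Both sets contain $k$. Lemma 2 below provides a set $\mathcal K$ of all but $O(\varepsilon n)$ core indices, and distinct terms $T^k$ for $k\in\mathcal K$, such that
$$T^k_{k,k}\le1.01,\qquad T^k_{w,k},\ T^k_{k,m}\ge0.99\quad(w\in\mathcal W_k,\ m\in\mathcal D_k), \tag{4}$$
$$\sum_{\text{core }l,l'\ne k}T^k_{l,l'}=O(s^2). \tag{5}$$
Having rank one, these terms satisfy
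$$T^k_{w,m}=T^k_{w,k}\,T^k_{k,m}/T^k_{k,k}\quad\text{for all }w,m. \tag{6}$$

Put $T^k=0$ for $k\notin\mathcal K$, and let $R$ be the sum of the remaining $O(\varepsilon n)$ terms. Write $\hat P_{l,k}=T^k_{l,k}$ and $\hat Q_{k,l}=T^k_{k,l}$.

*Step 4: First-order constraints.* Consider the four core blocks of $Y$ equal to $\tau G$ or $\tau G^\top$. The sign matrix $2G-\mathbf 1\mathbf 1^\top$ consists of $n$ Hadamard columns, each appearing twice, so its spectral norm is $\sqrt{2h}$. By Lemma 3 below, $R$ has mass $O(\varepsilon ns)$ on these blocks. By (5), the terms $T^k$ put a total mass of $O(ns^2)=O(\varepsilon ns)$ on them outside their own rows and columns. Therefore the inequalities
$$
\begin{aligned}
\hat P_{a,j}+\hat Q_{a,j}&\ge\tau G_{i,j}&&(a\in\{a_i,a_i'\}),\\
\hat P_{j,b}+\hat Q_{j,b}&\ge\tau G_{i,j}&&(b\in\{b_i,b_i'\})
\end{aligned}\tag{7}
$$
hold up to violations whose sum, over all indices, is $O(\varepsilon ns)$.

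Next, apply (4), (6), and the nonnegativity of all terms at the entries $(a_i^*,j)$, $(a_i',S)$, $(j,b_i^*)$, and $(v,b_i')$. Writing $v^+,v^-$ for the literals of $v$, we get
$$\hat Q_{a_i,j}+\hat Q_{a_i',j}\le1.1\tau,\qquad\sum_{j\in S}\hat P_{a_i',j}\le1.1\tau(3-L_{i,S}), \tag{8}$$
$$\hat P_{j,b_i}+\hat P_{j,b_i'}\le1.1\tau,\qquad\hat Q_{v^+,b_i'}+\hat Q_{v^-,b_i'}\le1.1\tau, \tag{9}$$
up to violations whose sum is at most $1.1|Z|_1$.

If $L_{i,S}=1$, add the six inequalities in the first line of (7) with $j\in S$, and subtract the four corresponding inequalities (8). Up to their violations,
$$\sum_{j\in S}\hat P_{a_i,j}\ge6\tau-5.5\tau=\tau/2 .$$
If $\langle i,v\rangle=0$, the second line of (7) and (9) similarly give
$$\hat Q_{v^+,b_i}+\hat Q_{v^-,b_i}\ge4\tau-3.3\tau\ge\tau/2 .$$

Define the nonnegative numbers
$$x_j=\frac1s\sum_i\hat P_{a_i,j},\qquad y_j=\frac1s\sum_i\hat Q_{j,b_i}.$$
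Each inequality in (7)–(9) has been used at most five times. Summing over $i$ and using the counts of ones in $L$ and $G$, we obtain
$$\sum_S\Big(\tfrac1{16}-\sum_{j\in S}x_j\Big)_++\sum_v\Big(\tfrac14-y_{v^+}-y_{v^-}\Big)_+=O(\varepsilon n). \tag{10}$$

*Step 5: The second-order constraint.* Suppose that the fit has at most $(1+c)K$ topics and average error below $c\min\{1,\delta\}^2$. If $c$ is a sufficiently small multiple of $\varepsilon^3$, then (3) holds, and moreover $|Z|_1\le\varepsilon ns^2$.

All entries $Y_{a_i,b_{i'}}$ are zero. By (4) and (6),
$$\frac{s^2}{1.01}\sum_jx_jy_j\le\sum_j\sum_{i,i'}T^j_{a_i,b_{i'}}\le|Z|_1\le\varepsilon ns^2. \tag{11}$$

For each variable, declare false the literal with the larger value of $y$, breaking ties arbitrarily. By (10), all but $O(\varepsilon n)$ clauses $S$ have $\sum_{j\in S}x_j\ge1/32$ and involve only variables with $y_{v^+}+y_{v^-}\ge1/8$. If such a clause is violated, it contains a literal with $x_j\ge1/96$ and $y_j\ge1/16$. By (11) there are only $O(\varepsilon n)$ such literals, each in at most five clauses.

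The assignment thus violates $O(\varepsilon n)$ clauses. For small enough $\varepsilon$, this is less than a fraction $\gamma$ of them. Hence, if every assignment violates at least a fraction $\gamma$ of the clauses, we are in case 2. ∎

*Proof of Theorem 3:* Use the same construction with a satisfiable formula. Suppose that an exactly separable fit has at most $(1+c)K$ topics and average error below $c\min\{1,\delta\}$. Then (3) holds, and so do (4) and (10).

Each $T^k$ with $k\in\mathcal K$ has a novel word, on whose row all other terms vanish, and these words are distinct. Every word other than $k$ lies in $\mathcal W_l$ for some $l\ne k$. By (4), such a word can be novel for $T^k$ only if $l\notin\mathcal K$, which leaves $O(\varepsilon n)$ possible words in total. So for all but $O(\varepsilon n)$ core indices $k$, the word $k$ is novel for $T^k$.

It follows that $\hat P_{a_i,j}=0$ for every $j$, except for $O(\varepsilon n)$ values of $i$. Hence
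$$s\sum_jx_j\le O(\varepsilon n)\cdot2n\tau+|Z|_1=O(\varepsilon ns).$$
On the other hand, (10) gives $5\sum_jx_j\ge5n/48-O(\varepsilon n)$. For small $\varepsilon$ this is a contradiction. ∎

Two lemmas remain. They are robust versions of the fooling-set and discrepancy arguments of communication complexity [17].

*Lemma 2:* If (3) holds and $\varepsilon$ is small enough, there are a set $\mathcal K$ of all but $O(\varepsilon n)$ core indices and distinct terms $T^k$, $k\in\mathcal K$, satisfying (4) and (5).

*Proof:* The core of $Y^0$ is the identity, and the row and column sums of $Y^0$ are $O(1)$. The matrix $Y-Y^0$ is nonnegative, with row and column sums $O(s)$.

Call a row or column *clean* if the sum of $Z$ along it is at most $s$. At most $\varepsilon n$ rows and $\varepsilon n$ columns are not clean. Call a core index $k$ clean if all rows in $\mathcal W_k$ and all columns in $\mathcal D_k$ are clean. A row or column belongs to at most three of these sets, so all but $O(\varepsilon n)$ core indices are clean.

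Assign a term $uv^\top$, with $u,v\ge0$, to $k$ if $u_k>\sum_{\text{core }l\ne k}u_l$. No term is assigned twice. For clean $k$, the terms not assigned to $k$ contribute at most $\sum_{\text{core }l\ne k}\hat Y_{l,k}=O(s)$ to the entry $\hat Y_{k,k}\in[1-s,1+s]$. So at least one term is assigned to each clean index.

There are at most $K+\varepsilon n$ terms. Hence all but $O(\varepsilon n)$ core indices are clean and have exactly one assigned term. Let $\mathcal K_0$ be the set of these indices, and let $T^k$ be their terms. Only $O(\varepsilon n)$ terms are left over.

For $k\in\mathcal K_0$ we have $1-O(s)\le T^k_{k,k}\le1+s$. Since $T^k\le\hat Y$, row $k$ and column $k$ of $T^k$ have mass $O(1)$, of which only $O(s)$ lies in the core away from $(k,k)$. Now (6) gives (5). It also shows that $T^k$ has mass $O(s)$ on the core rows other than $k$, and mass $O(s)$ on the core columns other than $k$.

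Let $\Omega_k$ consist of the positions $(w,k)$ with $w\in\mathcal W_k$ and $(k,m)$ with $m\in\mathcal D_k$. These sets are disjoint. Their union $\Omega$ over $k\in\mathcal K_0$ lies in clean rows and columns. By the previous paragraph, the terms $T^l$ put a total mass of $O(ns)$ on the sets $\Omega_k$ with $k\ne l$.

To bound the leftover terms, restrict all matrices to the clean rows and columns. Then $\hat Y$ and the indicator matrix $\mathbf 1_\Omega$ have bounded row and column sums, and therefore bounded spectral norms. A restricted term satisfies $0\le uv^\top\le\hat Y$, so $\|u\|_2\|v\|_2=O(1)$ and $u^\top\mathbf 1_\Omega v=O(1)$. The leftover terms thus have mass $O(\varepsilon n)$ on $\Omega$.

Since $\hat Y\ge1-s$ on $\Omega$, we conclude that
$$\sum_{k\in\mathcal K_0}\ \sum_{(w,m)\in\Omega_k}(1-T^k_{w,m})_+=O(\varepsilon n).$$
So only $O(\varepsilon n)$ indices of $\mathcal K_0$ violate (4). Removing them gives $\mathcal K$. ∎

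*Lemma 3:* Let $G$ be a $0/1$ matrix such that $\Sigma=2G-\mathbf 1\mathbf 1^\top$ has spectral norm at most $\sqrt q$. Let $R$ be a sum of $r$ nonnegative matrices of rank at most one, and suppose that $R\le\tau G+Z$ with $Z\ge0$. Then
$$|R|_1\le64\,rq\tau+20\,|Z|_1 .$$

*Proof:* Write a nonzero summand as $\mu uv^\top$ with probability vectors $u,v$. Let $a$ be the least number such that the $a$ largest coordinates of $u$ have mass at least $1/2$. Let $u'$ be $u$ with its $a-1$ largest coordinates set to zero. Then $\|u'\|_1>1/2$ and $\|u'\|_\infty\le1/a$, so $\|u'\|_2^2\le2\|u'\|_1^2/a$. Define $b$ and $v'$ from $v$ in the same way.

If $ab\ge16q$, then $|u'^\top\Sigma v'|\le\frac12\|u'\|_1\|v'\|_1$. At least a quarter of the mass of $u'v'^\top$ therefore lies on zeros of $G$, and so does at least $1/16$ of the mass of the summand. Such summands have total mass at most $16|Z|_1$.

If $ab<16q$, at least a quarter of the mass of the summand lies on a set of fewer than $16q$ positions. On the union of these sets, $R$ has mass at most $16rq\tau+|Z|_1$. Such summands have total mass at most four times this amount. ∎

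## V. Discussion and Implications

### A. Role of $\lambda$ and $K$

The computational value of approximate separability is governed by the product $\lambda K$. The regime $\lambda\ll1/K$ is singled out in [1, Section IV-B] as being of special interest. By Theorems 1 and 2, it is exactly the regime in which the condition alone guarantees vanishing error in polynomial time. For a fixed value such as $\lambda=0.01$, a constant error is unavoidable in the worst case as $K$ grows.

The topics themselves are determined only to first order, so the bound $\|\hat\beta-\beta\|\le6\delta$ is also of the right order. To see this, take a formula with two satisfying assignments. They give two exact, $\lambda$-approximately separable fits of the same $X$. The topic of any literal on which they disagree changes by at least $s/3$ in $\ell_1$.

### B. Dirichlet topic matrices

Let the columns of $\beta$ be independent symmetric Dirichlet vectors with parameter $\beta_0\in(0,1)$. For $\lambda K\le1$, Lemma 1 of [1] bounds the probability that $\beta$ is not $\lambda$-approximately separable by
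$$c_1Ke^{-c_2W\beta_0}+K\exp\!\big(-c_3WK^{-1}(\lambda/5)^{\beta_0K}\big),$$
with absolute constants $c_1,c_2,c_3>0$.

To reach a small fitting error $\alpha$, a linear guarantee needs $\lambda$ of order $\alpha/K$, while Theorem 1 needs only order $\sqrt\alpha/K$. The factor $\alpha^{-\beta_0K}$ in the resulting sufficient vocabulary size therefore becomes $\alpha^{-\beta_0K/2}$. This holds simultaneously for all weight matrices of rank $K$.

### C. Documents of finite length

*Corollary 1:* Let $X=\beta\theta$ be as in Theorem 1, with $0<\delta\le1/200$. Let $\Lambda$ be a known upper bound on $W$, $M$, $1/\lambda$, all $1/\beta_{w_k,k}$, and the inverse of the $K$th singular value of $X$. From $N=\Lambda^{O(1)}$ independent words per document, one can compute in time $\Lambda^{O(1)}$ a fit with $K$ topics whose maximum error is at most $77\delta^2$ with probability at least $1-1/\Lambda$.

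*Proof:* Write $A\approx B$ if the entries differ by at most $\Lambda^{O(1)}/\sqrt N$, with an absolute exponent. By Hoeffding's inequality, the empirical frequency matrix is $\approx X$ with the stated probability. Compute its rank-$K$ truncated singular value decomposition to this accuracy, and rescale the columns to sum to one. This gives a matrix $X_1\approx X$ of rank $K$.

The $K$th singular values of $\beta$ and $\theta$ are at least $\Lambda^{-2}$. Hence, for $N$ a large enough power of $\Lambda$, the matrix $\beta_1=X_1\theta^\dagger\approx\beta$ has rank $K$, and $\theta_1=\beta_1^\dagger X_1\approx\theta$. These matrices have unit column sums and satisfy $X_1=\beta_1\theta_1$.

Put $t=\Lambda^{-6}$, and let $S_q=(I+t\mathbf 1\mathbf 1^\top)/(1+tq)$ be of size $q\times q$. The computable matrix
$$X_2=S_WX_1S_M=(S_W\beta_1)(\theta_1S_M)$$
has rank $K$. The row sums of $\theta$ are at least $\Lambda^{-2}$, so both factors are stochastic once $N$ is a large enough power of $\Lambda$. The entries of $(1+tW)S_W\beta_1-\beta$ then lie in $[0,2t]$, so the first factor is $2\lambda$-approximately separable. Also,
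$$\|X_2-X\|\le\|X_1-X\|+2t(W+M)\le\delta^2 .$$
Applying Theorem 1 to $X_2$ gives a total error of at most $19(2\delta)^2+\delta^2$. ∎

### D. Limits of the results

Theorem 2 is a worst-case statement. It shows that approximate separability alone cannot give a better guarantee, but it does not show that Dirichlet topic matrices are hard to fit. Theorem 1 uses the assumption that $X$ has rank $K$, and we have not settled the rank-deficient case.

Our hard instances always have an exact fit with $K+2n\le4K/3$ topics. To obtain it, average the factorizations $PQ$ of an assignment and its complement. Only the literal topics need to be duplicated, and the result is nonnegative because $GC/2\ge L$. Whether a large constant multiple of $K$ topics suffices to beat the quadratic barrier on every approximately separable corpus remains open.
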